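\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}

\title{Malleable Coding with Unknown Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A malleable code lets part of the codeword for a document be reused when the
document is updated. Its design ordinarily depends on the statistics of an
update that has not yet happened. We ask how much storage is needed when the
update channel and the reuse budget are revealed only after encoding, and the
reused positions may then be chosen to suit them. Sources and updates are
memoryless over a finite alphabet, and blocks are long. The code must always
deliver a fraction $\rho$ of the best possible saving in update rate.
For a binary source, a single code at the entropy rate attains $\rho=1$.
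For every source with three or more letters, no finite rate does.
The rate $H(X)(1+\rho^2/(1-\rho))$ suffices for every source. It is optimal
in order as $\rho\to1$ for five or more letters, and for fixed $\rho<1$ it is
optimal within a factor $1+o(1)$ as $H(X)\to\infty$. When only the budget is
unknown, the rate for the worst update channel has order $(1-\rho)^{-1/2}$
for every source with three or more letters.
\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{document} is compressed before anyone knows how it will be
edited. If parts of its codeword are to survive the edit, the encoder must
decide in advance which aspects of the document to keep separable from the
rest. What does it cost to leave that decision open?

Varshney, Kusuma, and Goyal \cite{VKG} introduced malleable coding with fixed
reuse. A sequence $X_1^n$ is stored, an update channel turns it into $Y_1^n$,
and the new codeword consists of a fixed part of the old one together with
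newly written symbols. Their first encoder knows the update channel and the
length of the part to be kept, so that part may as well be a prefix.

Here the first encoder knows neither. Once the channel and the reuse budget
are announced, a set of positions is selected for reuse. The set does not
depend on the data. Let $S(\rho)$ be the least storage rate that guarantees,
for every channel and budget, a fraction $\rho$ of the saving available to an
encoder that knew them beforehand.

The answer depends sharply on the number $q$ of source letters of positive
probability. Write $H=H(X)$ and $\delta=1-\rho$. We prove the following
bounds, where the orders refer to $\delta\to0$ for a fixed source.
\begin{center}
\begin{tabular}{c|c|c}
 & lower bound on $S(\rho)$ & upper bound on $S(\rho)$\\ \hline
$q=2$ & $H$ & $H$, including $\rho=1$\\
$q=3$ & $\Omega(\delta^{-1/2})$ & $H(1+\rho^2/\delta)$\\
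$q=4$ & $\Omega(\delta^{-1}/\log\delta^{-1})$ & $H(1+\rho^2/\delta)$\\
$q\ge5$ & $\Omega(\delta^{-1})$ & $H(1+\rho^2/\delta)$
\end{tabular}
\end{center}
For fixed $\rho<1$, the expression $H(1+\rho^2/\delta)$ is asymptotically
exact along every sequence of sources with $H\to\infty$. The gaps for $q=3$
and $q=4$ remain open.

Section~\ref{sec:mot} describes where the problem arises, and
Section~\ref{sec:prob} states it. Section~\ref{sec:simp} reduces it to
finitely many updates. Section~\ref{sec:main} proves the bounds in the table.
Section~\ref{sec:further} finds the exact constant for large entropy and
treats a known channel with an unknown budget. Section~\ref{sec:conn}
discusses earlier work, and Section~\ref{sec:end} concludes.

\section{Technological Motivations}
\label{sec:mot}

Consider a base file placed in a remote store, from which many users later
derive their own versions. One user adds noise, another merges categories,
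and a third keeps only a few computed fields. The store can copy ranges of
stored bits, but it cannot decompress and recompress them. Each user may copy
a limited amount from the base file and must upload whatever else the new
version requires.

The operator could prepare a separate encoding for every anticipated use, but
storage then grows with the number of uses. The quantity $S(\rho)$ measures
what is needed to be ready for all of them.

\section{Problem Statement}
\label{sec:prob}

The letters $X_i$ are drawn independently from a distribution $\pi$ of full
support on an alphabet $\mathcal W$ of size $q\ge2$. Storage is binary, $\log$
has base two, and $h_2$ is the binary entropy function. A \emph{request} is a
pair $(W,R)$. Here $W$ is a channel from $\mathcal W$ to $\mathcal W$, applied
independently to each letter to produce $Y_1^n$, and $R\in[0,H]$ is the reuse
budget.

When the request is known in advance, the reused bits act as coded side
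information. The least update rate is then $H(Y)-G_W(R)$, where
\begin{equation}
\label{eq:G}
G_W(R)=\max\{I(U;Y): U\leftrightarrow X\leftrightarrow Y,\ I(U;X)\le R\}
\end{equation}
is the \emph{optimal saving} \cite{AK,Wyner}. We use the following facts from
\cite{AK,Wyner,WW}. The maximum is attained with $U$ finite. The function
$G_W$ is concave and nondecreasing, with $0\le G_W(R)\le R$. For every
$\epsilon>0$ and all large $m$, some function $\phi(X_1^m)$ of at most
$m(R+\epsilon)$ bits satisfies
\begin{equation}
\label{eq:helper}
I(\phi(X_1^m);Y_1^m)\ge m(G_W(R)-\epsilon).
\end{equation}
The optimization in \cite{VKG} is restricted to $U=f(X)$. Block encoders can
do better, so we compete against the larger benchmark \eqref{eq:G}.

For a codeword $C\in\{0,1\}^N$ and a set of positions $A$, let $C_A$ denote
the bits in those positions.

\begin{defn}
\label{def}
For $0\le\rho\le1$, the pair $(S,\rho)$ is \emph{achievable} if for every
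$\epsilon>0$ there are $n$ and an encoder $C=f(X_1^n)\in\{0,1\}^N$ with
\begin{equation}
\label{eq:old}
N\le n(S+\epsilon),\qquad H(X_1^n|C)\le n\epsilon,
\end{equation}
such that every request $(W,R)$ has a set $A$ with
\begin{equation}
\label{eq:new}
|A|\le n(R+\epsilon),\qquad I(C_A;Y_1^n)\ge n(\rho\,G_W(R)-\epsilon).
\end{equation}
The least such $S$ is $S(\rho)$, which may be infinite. If only requests with
one given channel $W$ must be served, it is denoted $S_W(\rho)$.
\end{defn}

The achievable set is closed, and $S(\rho)$ is nondecreasing and at least $H$.

The definition is equivalent to requiring reliable recovery of both versions
with update rate $H(Y)-\rho G_W(R)$. One direction is Fano's inequality. For
the other, apply $f$ to many independent blocks, append a Slepian--Wolf hash
of rate $2\epsilon$ for the old version, and encode the new version
conditionally on the kept bits. If corresponding bits of the blocks are stored
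together, the kept part consists of at most $N$ segments however long the
document is. Naming it therefore costs no rate.

\section{A Simplification and a Baseline}
\label{sec:simp}

\begin{lem}
\label{lem:finite}
Suppose that for every finite list of requests and every $\epsilon>0$, some
code satisfies \eqref{eq:old}, and satisfies \eqref{eq:new} on the list. Then
$(S,\rho)$ is achievable.
\end{lem}
\begin{IEEEproof}
Let corresponding rows of $W$ and $\tilde W$ be within total variation
$\eta\le1/2$. Couple the outputs so that $\Pr[Y_i\ne\tilde Y_i]\le\eta$. Both
$H(Y_1^n|\tilde Y_1^n)$ and $H(\tilde Y_1^n|Y_1^n)$ are at most $n\omega$,
where $\omega=h_2(\eta)+\eta\log q$. Replacing $W$ by $\tilde W$ thus changes
$I(C_A;Y_1^n)/n$ by at most $\omega$, whatever the code. The same holds for
$G_W(R)$. Since $G_W$ is $1$-Lipschitz, a sufficiently fine finite net of
requests suffices.
\end{IEEEproof}

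A finite list $(W_k,R_k)$ can be served with $\rho=1$ at rate $H+\sum_kR_k$,
by storing each description \eqref{eq:helper} beside a lossless one. This
rate diverges as the net is refined. The task is to make storage independent
of the list.

We also use \emph{time sharing}. If a code is applied to many independent
blocks, a request may keep different sets in different blocks, and both the
sizes and the mutual informations add. The encoder need not know the
proportions.

\section{Main Results}
\label{sec:main}

\subsection{Binary Sources}

\begin{thm}
\label{thm:binary}
If $q=2$, then $S(\rho)=H$ for all $\rho\le1$.
\end{thm}

The idea is to describe each letter by a random walk of its posterior
probability. Every useful partial description is obtained by stopping this
one walk, as in Skorokhod's embedding \cite{Skorokhod}.

We use the type covering lemma \cite{CK} in the following form. Given a joint
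law $P_{XV}$ and $\epsilon>0$, there is $\eta>0$ such that for all large $m$
some list of at most $2^{m(I(X;V)+\epsilon)}$ sequences $v_1^m$ has this
property: every $x_1^m$ with type within $\eta$ of $P_X$ has joint type within
$\epsilon$ of $P_{XV}$ with a member of the list.

\begin{IEEEproof}
Let $\mathcal W=\{0,1\}$ and $p=\Pr[X=1]$. Fix a finite list of requests and
an optimal $U$ for each.

\paragraph{Reduction to two posterior values}
Both $I(U;X)$ and $I(U;Y)$ are affine functions of the law of $\Pr[X=1|U]$,
which has finite support and mean $p$. Any such law is a mixture of the point
mass at $p$ and of mean-$p$ laws on pairs $a<p<b$. Indeed, subtracting the
largest possible multiple of such a two-point law removes an atom, and this
can be repeated. The point mass needs no kept bits. By time sharing, it
suffices to attain the pair $(I(U;X),I(U;Y))$ for finitely many two-point laws.

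\paragraph{The walk}
Form a grid from $0$, $p$, $1$, and all the values $a,b$ that occur. Start a
walk at $p$. From an interior grid point it moves to one of the two
neighbors, with probabilities that make it a martingale. It is absorbed at
$0$ or $1$. From position $t$ it is absorbed at $1$ with probability $t$, so
we may identify the absorbing point with $X$.

Whenever the walk reaches a new grid point, record whether that point is to
the left or right of $p$. This gives a word $Z$ of bounded length, whose last
letter determines $X$. Let $Z_{ab}$ be the part recorded up to the first
visit to $\{a,b\}$. One recognizes the end of $Z_{ab}$ by counting left and
right letters, and its last letter tells which point was reached. By the
strong Markov property, $\Pr[X=1|Z_{ab}]$ equals that point. Hence
$U=Z_{ab}$ realizes the mean-$p$ law on $\{a,b\}$.

\paragraph{Encoding the first version}
The possible prefixes of $Z$ form a finite tree. For an internal node $z$,
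let $V_z$ be the next letter, and put
\[
r_z=\Pr[Z\text{ begins with }z]\;I(X;V_z\mid Z\text{ begins with }z).
\]
Place all $n$ coordinates at the root. At node $z$, apply the covering lemma
to the coordinates that have arrived there, using the conditional law of
$(X,V_z)$. Store the index of the selected sequence in a segment reserved for
$z$. That sequence sends each of these coordinates to a child of $z$.

Fix $\epsilon'>0$ and choose the tolerances successively from the leaves to
the root. For large $n$ and every sufficiently typical $x_1^n$, each index
then fits in $n(r_z+\epsilon')$ bits, and the joint type of letters and
assigned words is within $\epsilon'$ of the law of $(X,Z)$. Other inputs have
vanishing probability and are encoded arbitrarily. By the chain rule,
$\sum_zr_z=I(X;Z)=H$.

\paragraph{Selecting the reused part}
For the pair $(a,b)$, let $A$ consist of the segments of nodes at which
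$Z_{ab}$ has not yet ended. Their values $r_z$ sum to $I(X;Z_{ab})$. This set
of nodes contains all ancestors of its members, so $C_A$ determines the
stopped word $\hat U_i$ of every coordinate. With $J$ uniform on
$\{1,\ldots,n\}$,
\[
H(Y_1^n|C_A)\le\sum_iH(Y_i|\hat U_i)\le nH(Y_J|\hat U_J).
\]
The law of $(X_J,\hat U_J)$ is the expected joint type, and
$\hat U_J\leftrightarrow X_J\leftrightarrow Y_J$. Thus $H(Y_J|\hat U_J)$ is
arbitrarily close to $H(Y|Z_{ab})$ for small $\epsilon'$ and large $n$. The
same argument with $(a,b)=(0,1)$ and $Y=X$ makes $H(X_1^n|C)/n$ arbitrarily
small. Lemma~\ref{lem:finite} completes the proof.
\end{IEEEproof}

\subsection{A Code for Every Source}

On larger alphabets the descriptions wanted by different requests may have
nothing in common. They can still share stored bits, through a version of the
decentralized caching scheme of Maddah-Ali and Niesen \cite{MAN}.

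\begin{thm}
\label{thm:upper}
For every source and $0\le\rho<1$,
\[
S(\rho)\le\kappa(\rho)H,\qquad\text{where}\quad
\kappa(\rho)=1+\frac{\rho^2}{1-\rho}.
\]
\end{thm}
\begin{IEEEproof}
By closedness we may take $\rho$ rational and positive. Fix requests
$(W_k,R_k)$, $k=1,\ldots,K$, and $\epsilon>0$.

\paragraph{Describing one block}
For large $m$ there is a string $D=D(X_1^m)$ of $\ell\le m(H+\epsilon)$ bits
from which $X_1^m$ is decoded with vanishing error probability. Apply the maps
\eqref{eq:helper}, with tolerance $\epsilon/2$, to the decoded block. By
Fano's inequality, for large $m$ we have $H(X_1^m|D)\le m\epsilon$, and the
resulting strings $D_k$ satisfy
\[
I(D_k;Y_1^m)\ge m(G_{W_k}(R_k)-\epsilon)\quad\text{under }W_k.
\]
Each $D_k$ is a function of $D$ and has a fixed length $\ell_k$ with
$1\le\ell_k\le m(R_k+\epsilon)$.

\paragraph{Grouping the blocks}
Define
\[
\Lambda=\frac{\rho\ell}{1-\rho},\qquad
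\mu_k=\frac{\ell_k}{\Lambda+\ell_k},\qquad
P(T)=\prod_{k\in T}\mu_k\prod_{k\notin T}(1-\mu_k)
\]
for $T\subseteq\{1,\ldots,K\}$. Take $B$ blocks and call $\rho B$ of them
active. Divide the active blocks into groups indexed by $T$, with
$\rho BP(T)$ blocks in group $T$. Choose $B$ to make these numbers integers.
Let $D_{k,T}$ be the concatenation of the strings $D_k$ over group $T$.

\paragraph{Encoding the first version}
For $k\in T$, the length of $D_{k,T\setminus\{k\}}$ is
\[
\rho BP(T)\,\frac{1-\mu_k}{\mu_k}\,\ell_k=\rho BP(T)\Lambda,
\]
which does not depend on $k$. Store $D$ for every block. For every nonempty
$T$, also store the bitwise sum
\[
E_T=\bigoplus_{k\in T}D_{k,T\setminus\{k\}}.
\]
The total length is at most $B\ell+\rho B\Lambda=\kappa(\rho)B\ell$.

\paragraph{Selecting the reused part}
For every $T$ containing $k$, request $k$ keeps $E_T$ and the strings $D$ of
group $T$. Since $\rho(\ell+\Lambda)=\Lambda$, the number of kept bits is
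\[
\rho B\mu_k(\ell+\Lambda)=B\mu_k\Lambda\le B\ell_k.
\]
Every term of $E_T$ with index $j\ne k$ comes from the group
$T\setminus\{j\}$. This index set contains $k$, so the term can be computed
from kept bits and cancelled, leaving $D_{k,T\setminus\{k\}}$. The kept bits
therefore determine $D_k$ on every active block. They carry at least
$\rho Bm(G_{W_k}(R_k)-\epsilon)$ bits of information about the new version.
Apply Lemma~\ref{lem:finite} with $n=Bm$.
\end{IEEEproof}

\subsection{Three or More Letters}

\begin{thm}
\label{thm:lower}
For every source with $q\ge3$ there is $c>0$ such that, for all sufficiently
small $\delta=1-\rho>0$,
\[
S(\rho)\ge
\begin{cases}
c\,\delta^{-1/2}, & q=3,\\
c\,\delta^{-1}/\log\delta^{-1}, & q=4,\\
c\,\delta^{-1}, & q\ge5.
\end{cases}
\]
In particular, $S(1)=\infty$.
\end{thm}

The proof uses requests for which any nearly optimal description moves the
posterior along a prescribed line through $\pi$. Bits kept by two such
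requests must respect both lines, so there can be few of them.

Let $\mathcal W=\{1,\ldots,q\}$. For a distribution $p$ put $r_x=p_x/\pi_x$,
and for $\xi=(\xi_3,\ldots,\xi_q)$ define the convex function
\[
Q_\xi(p)=\sum_{x\ge3}\bigl(r_x-r_2-\xi_x(r_2-r_1)\bigr)^2.
\]
It vanishes on a line through $\pi$. Write $P_U$ for the posterior law of $X$
given $U$. In the rest of this section, $c$ and $K$ denote positive constants
that depend only on $\pi$ and may change from line to line.

\begin{lem}
\label{lem:rigid}
Let $q\ge3$. There is a family of requests $(W,R)$ with binary outputs and
$G_W(R)\ge c$, each labelled by a vector $\xi$ with $|\xi|\le K$ and a number
$\lambda\in[c,1]$, with these properties.
\begin{itemize}
\item[(a)] For each request and every finite $U$ with
$U\leftrightarrow X\leftrightarrow Y$,
\[
c\,\E Q_\xi(P_U)\le G_W(R)-I(U;Y)+\lambda\bigl(I(U;X)-R\bigr).
\]
\item[(b)] The labels $\xi$ cover a cube of dimension $q-2$.
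\item[(c)] The labels of the requests with one particular channel $W$ cover a
line segment of positive length.
\end{itemize}
\end{lem}

The lemma is proved in the appendix.

\begin{lem}
\label{lem:overlap}
Suppose a code satisfies \eqref{eq:new}, with $\epsilon\le\delta$, for two
requests of this family. If their labels are $\xi\ne\xi'$ and their kept sets
are $A,A'$, then
\[
|A\cap A'|\le Kn\delta/|\xi-\xi'|^2.
\]
\end{lem}
\begin{IEEEproof}
Let $P_i^A$ be the posterior of $X_i$ given $U_i=(C_A,X_1^{i-1})$. We have
$\sum_iI(U_i;X_i)=H(C_A)$. Also $\sum_iI(U_i;Y_i)\ge I(C_A;Y_1^n)$, because
$Y_1^{i-1}$ and $Y_i$ are independent given $U_i$. Summing
Lemma~\ref{lem:rigid}(a) over $i$, and using \eqref{eq:new} and $G_W\le1$,
gives
\begin{equation}
\label{eq:slack}
c\sum_i\E Q_\xi(P_i^A)+\lambda\bigl(|A|-H(C_A)\bigr)\le3n\delta.
\end{equation}
Both terms on the left are nonnegative.

Put $B=A\cap A'$ and define $P_i^B$ in the same way. It is a conditional
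expectation of both $P_i^A$ and $P_i^{A'}$. By Jensen's inequality,
\[
\sum_i\E\bigl[Q_\xi(P_i^B)+Q_{\xi'}(P_i^B)\bigr]\le Kn\delta.
\]
For any $p$, subtracting the linear forms that define the two functions gives
$|\xi-\xi'|^2(r_2-r_1)^2\le2Q_\xi(p)+2Q_{\xi'}(p)$. For $x\ge3$ we have
$(r_x-r_2)^2\le2Q_\xi(p)+2\xi_x^2(r_2-r_1)^2$. The labels are bounded, and $r$
has mean one under $\pi$, so
\[
\frac{D(p\|\pi)}{\log e}\le\sum_x\pi_x(r_x-1)^2\le\sum_x\pi_x(r_x-r_2)^2
\le K\,\frac{Q_\xi(p)+Q_{\xi'}(p)}{|\xi-\xi'|^2}.
\]
Consequently $H(C_B)=\sum_i\E D(P_i^B\|\pi)\le Kn\delta/|\xi-\xi'|^2$.
Finally, \eqref{eq:slack} gives $|B|-H(C_B)\le|A|-H(C_A)\le Kn\delta$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
Let $d=q-2$ and $M=\lceil\delta^{-1/2}\rceil$. Choose requests whose labels
form a regular grid spanning the cube, indexed by $j\in\{1,\ldots,M\}^d$. Take
a code with $\epsilon\le\delta$ and kept sets $A_j$. For small $\delta$,
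\eqref{eq:new} and $|A_j|\ge I(C_{A_j};Y_1^n)$ give $cn\le|A_j|\le Kn$.
Lemma~\ref{lem:overlap} gives $|A_j\cap A_{j'}|\le Kn/|j-j'|^2$ for $j\ne j'$.
By the Cauchy--Schwarz inequality,
$(\sum_j|A_j|)^2\le N\sum_{j,j'}|A_j\cap A_{j'}|$. Therefore
\begin{equation}
\label{eq:count}
\frac Nn\ge\frac{cM^d}{1+\sum_{j\in\mathbb Z^d,\ 0<|j|_\infty<M}|j|^{-2}}.
\end{equation}
The denominator is $O(1)$ for $d=1$, $O(\log M)$ for $d=2$, and $O(M^{d-2})$
for $d\ge3$. Let $\epsilon\to0$.
\end{IEEEproof}

\section{Further Characterizations}
\label{sec:further}

\subsection{The Exact Trade-off at Large Entropy}

\begin{thm}
\label{thm:exact}
For each $0<\rho<1$ and $\eta>0$ there is $H_0$ such that every source with
$H\ge H_0$ satisfies
\[
(\kappa(\rho)-\eta)H\le S(\rho)\le\kappa(\rho)H.
\]
The lower bound needs only deterministic updates with one common budget.
\end{thm}

Counting pairwise overlaps does not give this constant. We instead compare
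many requests whose new versions together contain little information.

\begin{IEEEproof}
The upper bound is Theorem~\ref{thm:upper}.

\paragraph{Choosing the updates}
Number the letters $1,\ldots,q$ by decreasing probability and put
$L=\lfloor\log X\rfloor$. Since $\pi_x\le1/x$, we have $\E L\le H$
\cite{Wyner72}. Comparison with a geometric law gives $H(L)\le\log(e(1+H))$.
Fix an integer $k\ge2$. Take the $L$ binary digits of $X$ after the leading
one, pad them with zeros, and cut them into strings $Z_1,\ldots,Z_k$ of length
$\lceil L/k\rceil$. For $\theta\in\mathbb F_2^k$ let
\[
Y_\theta=\Bigl(L,\ \bigoplus_i\theta_iZ_i\Bigr),\qquad
r=\frac Hk+1+\log(e(1+H)).
\]
Each $Y_\theta$ is a function of $X$, so it can be relabelled to take values
in $\mathcal W$. We have $H(Y_\theta)\le r$, and $r\le H$ when $H$ is large.
With budget $r$, the optimal saving is $H(Y_\theta)$. Write
$\mathbf Y_\theta$ for the updated block of length $n$.

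The variables $Y_\theta$ indexed by any basis determine $X$. For a function
$V$ of $X_1^n$, averaging over all bases shows that the mean of
$H(\mathbf Y_\theta|V)$ over nonzero $\theta$ is at least $(nH-H(V))/k$. Also
$H(Y_0)\le r-H/k$. For $\theta$ uniform on $\mathbb F_2^k$, it follows that
\begin{equation}
\label{eq:basis}
\E_\theta H(Y_\theta)\ge(1-2^{-k})\frac Hk,\qquad
\E_\theta I(V;\mathbf Y_\theta)\le\frac{H(V)}k+n\Bigl(r-\frac Hk\Bigr).
\end{equation}

\paragraph{Ordering the stored bits}
Take a code for $(S(\rho),\rho)$ with tolerance $\epsilon$, and let $A_\theta$
be its kept sets. Put $w_j=k\Pr_\theta[j\in A_\theta]$. Number the positions
so that $w_1\ge\cdots\ge w_N$, and put $h_j=H(C_j|C_1^{j-1})\in[0,1]$. Then
\begin{equation}
\label{eq:budget}
\sum_jw_j\le kn(r+\epsilon),\qquad\sum_jh_j\ge n(H-\epsilon).
\end{equation}

\paragraph{Sampling a subspace}
Let $t=\lceil4\log k\rceil+1$, and draw $\theta^1,\ldots,\theta^t$
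independently and uniformly. Their $2^t-1\ge k^4$ nonempty subset sums are
uniform and pairwise independent. Let $\hat p_j$ be the fraction of these sums
$\theta$ for which $j\in A_\theta$. Its mean is $w_j/k$ and its standard
deviation is at most $k^{-2}$.

For a fixed draw, let
$T=(\mathbf Y_{\theta^1},\ldots,\mathbf Y_{\theta^t})$ and
$g_j=I(C_j;T|C_1^{j-1})$. Then $0\le g_j\le1$ and $\sum_jg_j\le H(T)\le ntr$.
Moreover, $T$ determines $\mathbf Y_\theta$ for every subset sum $\theta$.

Fix $u\ge0$ and let $F=\{j:w_j>u\}$, an initial segment of positions. For each
subset sum $\theta$,
\begin{align*}
I(C_{A_\theta};\mathbf Y_\theta)
&\le I(C_F;\mathbf Y_\theta)+|A_\theta\setminus F|
   -H(C_{A_\theta\setminus F}|C_F,\mathbf Y_\theta)\\
&\le I(C_F;\mathbf Y_\theta)+\sum_{j\in A_\theta\setminus F}(1-h_j+g_j).
\end{align*}
The second line uses the chain rule and enlarges the conditioning of $C_j$ to
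$(C_1^{j-1},T)$. Average over the subset sums and over the draw. The terms
$g_j$ contribute
\[
\E\sum_{j\notin F}\hat p_jg_j\le\frac uk\,ntr+\frac N{k^2}.
\]
Set $u_0=(2-\rho)/\rho$. Multiplying by $k$ and using \eqref{eq:new} and
\eqref{eq:basis}, we obtain for all $u\in[0,u_0]$
\begin{equation}
\label{eq:level}
nH(\rho-\gamma)\le\sum_{w_j>u}h_j+\sum_{w_j\le u}w_j(1-h_j),
\end{equation}
where
\[
\gamma=2^{-k}+\frac{k\epsilon}H+\Bigl(\frac{kr}H-1\Bigr)
+\frac{u_0tr}H+\frac N{knH}.
\]

\paragraph{Combining the thresholds}
Integrating \eqref{eq:level} over $[0,u_0]$ gives
\[
nHu_0(\rho-\gamma)\le\sum_jw_jh_j+\sum_j(1-h_j)w_j(u_0-w_j)^+.
\]
By \eqref{eq:budget}, $\sum_jw_j\le nH(1+\gamma)$. Subtract this and note that
$u_0\rho-1=1-\rho$:
\[
nH\bigl(1-\rho-(u_0+1)\gamma\bigr)
\le\sum_j(1-h_j)\,w_j\bigl((u_0-w_j)^+-1\bigr)
\le\frac{(u_0-1)^2}4\sum_j(1-h_j).
\]
Here $(u_0-1)^2/4=(1-\rho)^2/\rho^2$. Since $N=\sum_jh_j+\sum_j(1-h_j)$,
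\[
\frac N{nH}\ge\kappa(\rho)-\frac\epsilon H
-\frac{\rho^2(u_0+1)}{(1-\rho)^2}\,\gamma.
\]
Theorem~\ref{thm:upper} gives $N\le n(\kappa(\rho)H+\epsilon)$. Also
$t/k\to0$ as $k\to\infty$, and $kr/H\to1$ as $H\to\infty$ for fixed $k$. So
$\gamma$ is made arbitrarily small by taking $k$ large, then $H_0$ large, and
then $\epsilon$ small.
\end{IEEEproof}

Applying the theorem to the source $X_1^\ell$ gives the following.

\begin{cor}
\label{cor:words}
Fix any source and $0<\rho<1$. Suppose updates are arbitrary channels on words
of $\ell$ letters, applied independently to successive words. As
$\ell\to\infty$, the least storage rate per letter tends to
$H(1+\rho^2/(1-\rho))$.
\end{cor}

The freedom to choose positions is essential. If every $A_\theta$ had to be a
prefix, we could take $V$ in \eqref{eq:basis} to be the longest of them. Letting
$\epsilon\to0$ would give $\rho(1-2^{-k})\le r/H+kr/H-1$. With prefixes alone,
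the guaranteed fraction therefore tends to zero as $H\to\infty$, whatever the
storage rate.

\subsection{A Known Update with an Unknown Budget}

\begin{thm}
\label{thm:known}
For every source, every channel $W$, and $\delta=1-\rho>0$,
\[
S_W(\rho)\le(2\delta^{-1/2}+5)H.
\]
For every source with $q\ge3$, there are a channel $W$ with binary output and
$c>0$ such that $S_W(\rho)\ge c\,\delta^{-1/2}$ for all sufficiently small
$\delta$.
\end{thm}
\begin{IEEEproof}
For the lower bound, place the grid on the segment of
Lemma~\ref{lem:rigid}(c). The derivation of \eqref{eq:count} applies with
$d=1$.

For the upper bound, let $M=\lceil\delta^{-1/2}/2\rceil$ and consider the
intervals $(r,2r]$ with $r=H/2,H/4,\ldots$\,. Finitely many suffice, since
budgets below $\epsilon$ are served by the empty set. On $(r,2r]$ the slope of
$G_W$ lies between $0$ and $G_W(r)/r$. Mark the points $r(1+j/M)$ for
$1\le j\le M$. For $1\le j<M$, also mark a point at which the slope crosses
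$jG_W(r)/(rM)$, if there is one.

Consecutive marks are at most $r/M$ apart, and between them the slope varies
by at most $G_W(r)/(rM)$. The chord is thus below $G_W(R)$ by at most
$G_W(r)/(4M^2)\le\delta G_W(R)$. Store a lossless description, and a
description \eqref{eq:helper} for each mark. Serve a budget by time sharing
between the adjacent marks. Each interval has at most $2M$ marks, so the rate
is at most $H+\sum_r2M\cdot2r\le(4M+1)H$.
\end{IEEEproof}

\section{Connections}
\label{sec:conn}

\subsection{Relation to Successive Refinement}

The function \eqref{eq:G} is the information bottleneck curve \cite{TPB}.
Successive refinement \cite{EC} asks when optimal descriptions can be nested.
For coded side information and the bottleneck, it is studied in \cite{TC,YPG}.
Those results concern a chain of descriptions. Theorem~\ref{thm:binary} places
optimal descriptions for all test channels of a binary source, including
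incomparable ones, in one codeword with no excess rate. The probabilistic
device, stopping a martingale on leaving a randomly chosen interval, is
Skorokhod's \cite{Skorokhod}.

The second appendix of \cite{VKG} takes optimal descriptions for different
budgets to be nested. For the benchmark \eqref{eq:G}, the channel in
Theorem~\ref{thm:known} exhibits the opposite extreme. By
Lemma~\ref{lem:overlap}, it has a continuum of budgets whose optimal kept sets
must be asymptotically pairwise disjoint.

\subsection{Relation to Selective Retrieval and Caching}

The closest storage model is the fusion coding of Nayak, Ramaswamy, and Rose
\cite{NRR,RNR}. There a query reads a subset of the stored bits to recover
some of a given collection of correlated sources, and storage is traded
against retrieval rate. Dupraz \emph{et al.}\ \cite{DMRK} study extraction
without re-encoding when the decoder's side information is initially unknown.
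In the caching model of Wang, Lim, and Gastpar \cite{WLG}, a cache is filled
before the requests and then supplemented by an update, with no selection
among the cached bits. Selecting one encoder from a library after a task is
revealed is studied in \cite{Lib}. We are not aware of a result in these works
that determines the storage needed to serve all channels.

The sums $E_T$ and the product weights $P(T)$ in Theorem~\ref{thm:upper} come
from \cite{MAN}. Similar alignment occurs in optimal-access repair codes
\cite{YB}. Here the ``cache'' and the ``multicast'' are both parts of the old
codeword, and both count against the reuse budget. In
Theorem~\ref{thm:exact}, the chain-rule step follows the usual proof of
Shearer's inequality \cite{CGFS}, and pairwise independent subset sums are
used as in the usual proof of the Goldreich--Levin theorem \cite{GL}. The
appendix uses the convex envelope method of Witsenhausen and Wyner \cite{WW}.

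\section{Discussions and Closing Remarks}
\label{sec:end}

For a binary source edited letter by letter, advance knowledge of the update
has no asymptotic value. With a third letter, no finite amount of storage
fully replaces that knowledge. A fixed fraction of its value can nevertheless
be secured on every alphabet. Doubling the storage guarantees the fraction
$(\sqrt5-1)/2$, and Theorem~\ref{thm:exact} shows that no larger fraction holds
for all sources.

For $q=3$ we have only placed $S(\rho)$ between the orders $\delta^{-1/2}$ and
$\delta^{-1}$, and for $q=4$ a logarithmic factor remains. The code of
Theorem~\ref{thm:upper} also uses a number of blocks at least exponential in
the size of the net of requests. We have not determined what is possible at
moderate block lengths.

\appendix[Proof of Lemma~\ref{lem:rigid}]

Identify two output letters with $\pm1$. For
$\theta=(\theta_3,\ldots,\theta_q)$ with $|\theta|_\infty\le1/4$, let
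$W_\theta$ be the channel with $\E[Y|X=x]=\beta_x$, where
\[
\beta_1=-\tfrac12,\qquad\beta_2=\tfrac12,\qquad
\beta_x=\tfrac12+\theta_x\quad(x\ge3).
\]
Write $\mathsf H(p)$ for the entropy of $p$. On the simplex define
\[
\Phi(p)=h_2\Bigl(\frac{1+\beta\cdot p}2\Bigr)-\lambda\mathsf H(p),
\qquad\text{so that}\qquad
\E\Phi(P_U)=H(Y|U)-\lambda H(X|U).
\]
Let $\ell$ be an affine function supporting the lower convex envelope of
$\Phi$ at the interior point $\pi$, and put $\Gamma=\Phi-\ell\ge0$. The
envelope at $\pi$ is attained by a finite mixture, so $\pi$ lies in the convex
hull of the zeros of $\Gamma$.

\emph{Step 1: The case $\theta=0$.}
Let $m=1-2p_1$, and let $p'$ and $\pi'$ be the conditional laws on
$\{2,\ldots,q\}$. Up to an affine function, $\Phi$ equals
\begin{equation}
\label{eq:gamma0}
\psi(m)-\min\psi+\lambda(1-p_1)D(p'\|\pi'),
\qquad
\psi(m)=h_2\Bigl(\frac{2+m}4\Bigr)-\lambda h_2\Bigl(\frac{1+m}2\Bigr).
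\end{equation}
The function $\psi$ is even, $\psi'(m)\to\infty$ as $m\to1$, and
\[
(\ln2)\,\psi''(m)=\frac\lambda{1-m^2}-\frac1{4-m^2}.
\]
For $0<\lambda<1/4$ this changes sign once on $(0,1)$, from negative to
positive, at $m^2=(1-4\lambda)/(1-\lambda)$. So $\psi$ has exactly two
minimizers $\pm m_\lambda$, with $\psi''>0$ at both, and $m_\lambda\to1$ as
$\lambda\to0$.

Take $\lambda$ small enough that $m_\lambda>|1-2\pi_1|$. The function
\eqref{eq:gamma0} then has exactly two zeros, given by $m=\pm m_\lambda$ and
$p'=\pi'$. They are interior, the Hessian along the simplex is positive
definite at each, and $\pi$ lies strictly between them. Hence their mixture
attains the envelope at $\pi$. Any supporting $\ell$ must touch $\Phi$ at both
points and so be tangent there. Thus $\ell$ is unique and $\Gamma$ is
\eqref{eq:gamma0}.

\emph{Step 2: Perturbation.}
Let $\mathcal J$ be a compact interval of such positive $\lambda$. We claim
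there are $\eta,c>0$ with the following property. For $\lambda\in\mathcal J$
and $|\theta|_\infty\le\eta$, the function $\Gamma$ has exactly two zeros
$v^0,v^1$, both interior, with $v^1_1<\pi_1<v^0_1$ and
\begin{equation}
\label{eq:quad}
\Gamma(p)\ge c\min_i|p-v^i|^2.
\end{equation}

By compactness it suffices to consider a sequence of parameters tending to
$(0,\lambda)$ with $\lambda\in\mathcal J$. The functions $\Phi$ converge
uniformly, and in $C^2$ on compact subsets of the interior. The supporting
functions $\ell$ are bounded above on the simplex and bounded below at $\pi$,
so they are bounded. Any limit of them supports the limiting envelope at
$\pi$. By uniqueness they converge, and so do the functions $\Gamma$.

Choose small interior balls about the two limiting zeros, one in
$\{p_1<\pi_1\}$ and one in $\{p_1>\pi_1\}$. Eventually $\Gamma$ is uniformly
strongly convex on each ball and uniformly positive outside them. It has at
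most one zero in each ball. It has one in each because $\pi$ is in the convex
hull of its zeros. This proves the claim.

At every parameter in this range there are again two interior zeros with
positive definite Hessians, and $\ell$ is unique. The same limiting argument
therefore shows that $v^0$ and $v^1$ are continuous in $(\theta,\lambda)$.

\emph{Step 3: The requests and part (a).}
Write $\pi=\alpha v^1+(1-\alpha)v^0$. Let $U^*$ be the binary variable with
these posteriors, and take the request $(W_\theta,R)$ with $R=I(U^*;X)$. For
any $U$,
\begin{equation}
\label{eq:gap}
0\le\E\Gamma(P_U)=I(U^*;Y)-I(U;Y)+\lambda\bigl(I(U;X)-R\bigr).
\end{equation}
Hence $G_{W_\theta}(R)=I(U^*;Y)$.

Let $u_x=\Pr[U^*=1|X=x]=\alpha v^1_x/\pi_x$. The gradients of $\Phi$ along the
simplex agree at $v^0$ and $v^1$. This makes $\ln(v^1_x/v^0_x)$ an affine
function of $\beta_x$, so
\begin{equation}
\label{eq:logit}
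\ln\frac{u_x}{1-u_x}=a\beta_x+b.
\end{equation}
We have $a>0$, since $\beta_1$ is the smallest of the $\beta_x$ and
$v^1_1<v^0_1$. Thus $U^*$ and $Y$ are positively correlated, and
$I(U^*;Y)>0$. Define
\[
\xi_x=\frac{u_x-u_2}{u_2-u_1}\qquad(x\ge3).
\]
By continuity and compactness, $|\xi|\le K$ and $I(U^*;Y)\ge c$. The ratios
$v^i_x/\pi_x$ are affine in $u_x$, so $Q_\xi$ vanishes at $v^0$ and $v^1$.
Therefore $Q_\xi(p)\le K\min_i|p-v^i|^2$. Together with \eqref{eq:quad} and
\eqref{eq:gap}, this proves (a).

\emph{Step 4: Part (b).}
Fix $\lambda$. By \eqref{eq:logit}, $\xi_x$ has the sign of $\theta_x$. So for
some $\eta'>0$ and every $x\ge3$, we have $\xi_x\ge\eta'$ on the face
$\theta_x=\eta$ and $\xi_x\le-\eta'$ on the face $\theta_x=-\eta$. The
Poincar\'e--Miranda theorem states that a continuous map on a cube has a zero
if each component is nonpositive on one of the two corresponding faces and
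nonnegative on the other. Applying it to $\xi(\theta)-\xi^*$ shows that every
$\xi^*\in[-\eta',\eta']^{q-2}$ is attained.

\emph{Step 5: Part (c).}
Set $\theta_x=\tau$ for all $x\ge3$. The coordinates of $\xi$ then have a
common value $\xi(\tau,\lambda)$. By \eqref{eq:logit} and continuity,
\[
\lim_{\tau\to0}\frac{\xi(\tau,\lambda)}\tau=\zeta(\lambda)
:=\frac{a\,u_2(1-u_2)}{u_2-u_1}\bigg|_{\theta=0}>0.
\]
Put $s=(1-m_\lambda)/2$. At $\theta=0$, Step 1 gives
\[
a=2\ln\frac{1-s}s,\qquad u_1\le\frac s{\pi_1},\qquad
1-u_2\le\frac s{1-\pi_1}.
\]
Thus $\zeta(\lambda)\to0$ as $\lambda\to0$, and $\zeta$ is not constant.
Choose $\mathcal J$ in Step 2 so that $\zeta$ differs at its endpoints, and
then fix a sufficiently small $\tau>0$. The continuous function
$\xi(\tau,\cdot)$ differs at those endpoints and so covers an interval. The
channel $W_\theta$ does not depend on $\lambda$, which proves (c).
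\hfill$\blacksquare$

\end{document}
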